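# Optimal Portfolio Compression Is NP-Complete with One Cycle and ∃ℝ-Complete in General

Claude

*Autonomous unpublished manuscript*

## Abstract

We study financial networks in which banks may cancel debt along cycles, a process known as portfolio compression. The goal is to choose the real-valued amounts to cancel so that as few banks as possible default. Csáji, Mateiu, Popa and Schlotter proved this problem NP-hard and asked whether it becomes tractable on almost acyclic networks, for instance those with a single cycle.

On the negative side, we show that the problem is NP-complete when the only cycle is a triangle. This holds under proportional clearing without default costs, with bounded treewidth, and with all liabilities and endowments integers of size at most 4. If priorities or bank-specific default costs are allowed, one cycle of length two suffices. In general the problem is complete for the existential theory of the reals, already when the cycles are disjoint triangles.

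On the positive side, suppose that the number of independent cycles or the treewidth is bounded. After a random perturbation of the endowments, of inverse-polynomial size relative to the largest liability, we find an exactly optimal compression in polynomial time with high probability. Together with an exact algorithm for bilateral netting and a matching lower bound, this yields a complexity trichotomy for all hereditary, efficiently constructible classes of cycle structures.

## 1 Introduction

Much of the gross debt in over-the-counter markets lies on cycles, and can be cancelled without changing any participant's net position. Doing so is called *portfolio compression*. Since the 2008 crisis it has become a standard way to reduce counterparty exposure [D'Errico and Roukny 2021].

Compression also changes who bears the losses of a failing bank. A cancelled claim is in effect paid in full, which can leave the remaining creditors with a larger share of the shortfall. Cancelling as much as possible may therefore cause defaults, and the amounts have to be chosen with care.

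Only the cycles of the network offer any choice. One might expect a network with few cycles to be easy, especially one with a single cycle, where just one number has to be chosen. We determine how far this expectation is correct.

### 1.1 Related Work

We discuss three lines of research.

**Clearing and the effects of compression.** Eisenberg and Noe [2001] introduced proportional clearing, Rogers and Veraart [2013] added default costs, and Kanellopoulos et al. [2024] studied priority-proportional payments. The maximal clearing vector of the combined model is computable in polynomial time [Besting et al. 2026; Csáji et al. 2026]. Schuldenzucker and Seuken [2020] and Veraart [2022] showed that compression can be harmful, and gave conditions under which it is not.

**Complexity of optimal compression.** Amini and Feinstein [2023] proved NP-hardness for an entropy objective. The closest work to ours is by Csáji et al. [2026]. They proved that minimizing the number of defaults and saving a given bank are NP-hard. They also gave a polynomial-time algorithm for the case of at most one default, and a mixed integer linear program (MILP) for integer compression values.

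One of their hardness results restricts the *compression* to a cycle, but the *networks* in all their reductions have unboundedly many cycles. They asked about almost acyclic networks and singled out the case of one cycle. Membership in NP was not established either.

**Related techniques.** Financial networks with credit default swaps can simulate circuits and can have irrational clearing vectors [Schuldenzucker et al. 2017; Ioannidis et al. 2022]. Our networks contain only ordinary debt.

Our single-cycle reduction iterates the tent map, as is done in the theory of deep networks [Telgarsky 2016; Yarotsky 2017]. Encoding exponentially many choices in one parameter also underlies the reductions of Matsui [1996] and of Disser and Skutella [2019]. Our treewidth algorithm follows the discretization approach of Bienstock and Muñoz [2018]. Smoothed analysis is due to Spielman and Teng [2004], and Beier and Vöcking [2006] connected it to pseudo-polynomial algorithms.

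### 1.2 Our contribution

The *core* of a market is the digraph formed by the liabilities that lie on cycles. Its *rank* is the number of linearly independent cycles. A market is *plain* if it uses proportional clearing and has no default costs. *Smoothed polynomial time* refers to finding an exact optimum after a small random perturbation of the endowments; Section 2 gives the definition.

A class of cores is *hereditary* if it contains every core that is a subgraph of a member. It has *constructibly unbounded rank* if a member of rank at least $m$ can be generated in time polynomial in $m$.

**Theorem 1.** *Let $\mathcal H$ be a hereditary class of cores that contains a cycle. Consider minimizing the number of defaults in plain markets with core in $\mathcal H$.*

- *(a) If the rank is bounded and all cycles have length two, the problem is solvable in polynomial time.*
- *(b) If the rank is bounded and some cycle is longer, the problem is NP-complete, but solvable in smoothed polynomial time.*
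- *(c) If the rank is constructibly unbounded, the problem is NP-hard, and it is not solvable in smoothed polynomial time unless $\mathsf{NP}=\mathsf{RP}$. If $\mathcal H$ is also closed under subdividing arcs, the problem is $\exists\mathbb R$-complete.*

*If priorities or bank-specific default costs are allowed, the conclusion of (b) holds whenever the rank is bounded, and (c) is unchanged.*

In Section 3 we give the algorithms. The smoothed algorithm also applies to markets of bounded treewidth.

In Section 4 we settle the single-cycle question. With one triangle and $n$ banks, it is NP-hard to tell whether some compression leaves at most $n^\varepsilon$ defaults or every compression leaves at least $n-n^\varepsilon$, for any fixed $\varepsilon\in(0,1)$.

In Section 5 we treat unbounded rank. The problem is $\exists\mathbb R$-complete even if deleting one arc makes the network acyclic, so it is not in NP unless $\mathsf{NP}=\exists\mathbb R$.

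Proofs of statements marked with (⋆) are in the appendices.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ for the all-ones vector. We use the model of Csáji et al. [2026] with nonnegative endowments.

A *market* $M=(N,L,e,\alpha,\beta)$ has $n$ banks, liabilities $L_{ij}\ge0$ with $L_{ii}=0$, endowments $e_i\ge0$, and default cost parameters $\alpha_i,\beta_i\in[0,1]$. All these numbers are rational. Each bank orders its creditors into priority groups. The market is *plain* if $\alpha=\beta=\mathbf 1$ and no bank has more than one group.

The *liability graph* has an arc $(i,j)$ whenever $L_{ij}>0$. A *sink* is a bank without liabilities. We write $\Lambda$ for the largest liability and $|M|$ for the length of the input. In our constructions, banks pay proportionally and have no endowment and no default costs unless we say otherwise.

**Compressions.** A *compression* is a real circulation $C$ with $0\le C\le L$. It leaves the liabilities $x=L-C$, and we put $X_i=\sum_jx_{ij}$. It is *bilateral* if $C_{ij}=C_{ji}$ for all $i,j$.

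**Clearing.** A *rate vector* of bank $i$ has one entry per priority group and has the form $(1,\dots,1,\lambda,0,\dots,0)$ with $\lambda\in[0,1]$. The payment $p_{ij}$ is $x_{ij}$ times the rate of the group containing $j$. A total payment $P_i\in[0,X_i]$ determines these payments uniquely. We write $p=\pi(P)$, and note that $\pi$ is nondecreasing.

The income of bank $i$ without and with default costs is
$$E_i^{\rm nondef}(p)=e_i+\sum_jp_{ji},\qquad E_i^{\rm def}(p)=\alpha_ie_i+\beta_i\sum_jp_{ji}.$$
Bank $i$ is *solvent* if $E_i^{\rm nondef}(p)\ge X_i$, and otherwise it *defaults*. Let $\Phi_i(P)=X_i$ if $i$ is solvent under $\pi(P)$, and $\Phi_i(P)=E_i^{\rm def}(\pi(P))$ otherwise. Clearing vectors correspond to fixed points of $\Phi$.

The map $\Phi$ is monotone. By Tarski's theorem it has a maximal fixed point, which dominates every $P$ with $P\le\Phi(P)$. We always evaluate markets at this fixed point.

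Let $d(C,e)$ be the resulting number of defaults, and let $\mathrm{opt}(e)=\min_Cd(C,e)$. Both are nonincreasing in $e$. For rational $C$, the value $d(C,e)$ is computable in polynomial time [Besting et al. 2026; Csáji et al. 2026].

> **Optimal Compression**
> **Input:** A market $M$ and an integer $k$.
> **Question:** Is $\mathrm{opt}(e)\le k$?

> **$b$-Optimal Compression**
> **Input:** A market $M$ and a bank $b$.
> **Question:** Is $b$ solvent after some compression?

**Cores and rank.** A *core* is a digraph that is a union of directed cycles. The core of a market is the union of the cycles of its liability graph, and compressions vanish outside it.

View a core as an undirected multigraph and take a spanning forest. The *rank* $\rho$ is the number of arcs outside the forest. Each such arc defines a fundamental circulation with entries in $\{0,\pm1\}$, and these circulations form a basis. Hence a compression is determined by its values on these $\rho$ arcs. We write $\tau$ for the undirected treewidth of the whole liability graph.

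**Complexity notions.** The class $\exists\mathbb R\supseteq\mathsf{NP}$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals.

For smoothed analysis, the input also contains rationals $\sigma\in(0,\Lambda]$ and $\theta\in(0,1)$. Each $e_i$ is raised by $\sigma\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. The algorithm may read the binary digits of the $\xi_i$. It solves the problem in *smoothed polynomial time* if it runs in time polynomial in $|M|$, $\Lambda/\sigma$ and $1/\theta$, and with probability at least $1-\theta$ returns a rational compression that is exactly optimal for the perturbed market.

**Chains.** Suppose a bank owes $\ell$ to a sink. To *attach a chain* of length $K$ is to subdivide this arc by $K$ banks, each owing $\ell$ to the next. If the arc is paid in full, all $K$ banks are solvent. Otherwise they all default, each short by the same amount.

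The following observation lets us evaluate our gadgets.

**Observation 1.** *Let $U$ be a set of banks that no arc enters, all paying proportionally and without default costs. Suppose that $r\in[0,1]^U$ satisfies*
$$r_iX_i=e_i+\sum_{j\in U}r_jx_{ji}\qquad(i\in U).\tag{1}$$
*Then the payment on every arc $(i,j)$ leaving $U$ is $r_ix_{ij}$.*

*Proof.* Put $P_i=r_iX_i$ on $U$ and $P_i=0$ elsewhere. Then $P\le\Phi(P)$, so the payments are at least as large as claimed. By (1), the claimed payments sum to $\sum_{i\in U}e_i$, and no clearing vector sends more out of $U$. ∎

**Example 1.** Banks $c_1,c_2,c_3$ form a cycle with liability 4 on each arc. They owe $1,4,4$, respectively, to banks outside the cycle, and $c_1$ has endowment 1.

Let $x\in[0,4]$ be the liability left on the cycle. Put $t=2x/(3x+4)\in[0,\frac12]$, so that $x=4t/(2-3t)$. Equations (1) read
$$r_1(x+1)=1+r_3x,\qquad r_2(x+4)=r_1x,\qquad r_3(x+4)=r_2x.$$
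They are solved by $r=\big((1-t)^2,\ t(1-t)/2,\ t^2/4\big)$. The three outside payments are therefore
$$(1-t)^2,\qquad 2t(1-t),\qquad t^2.\tag{2}$$

Now let $a$ be the outside creditor of $c_1$ and $c_2$, and let $a'$ be that of $c_3$. Let $a$ owe $7/8$ and $a'$ owe $1/8$ to a bank $b$, which owes 1 to a sink. Three banks default if $t^2=1/8$, four if $t=0$, and five otherwise. So the unique optimal compression is irrational: it leaves $x=(12+16\sqrt2)/23$.

A rational MILP that has an optimal solution has a rational one. Hence no rational MILP with the $C_{ij}$ among its variables describes the optimal compressions of this market.

## 3 Algorithms for Almost Acyclic Markets

### 3.1 Plans and deficits

With default costs, clearing is discontinuous in the compression. We therefore work with approximate certificates of solvency.

A *plan* consists of a compression $C$, a set $S\subseteq N$, and a rate vector for every bank, equal to $\mathbf 1$ for the banks in $S$. Let $p$ be the resulting payments. The *deficit* of bank $i$ is
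$$z_i=\max\Big\{0,\ \sum_jp_{ij}-E_i(p)\Big\},$$
where $E_i=E_i^{\rm nondef}$ for $i\in S$ and $E_i=E_i^{\rm def}$ otherwise.

A clearing vector, with $S$ its set of solvent banks, gives a plan without deficits. The converse holds in a robust form.

**Lemma 1.** *Given a plan with total deficit $Z$, one can raise the endowments of the banks in $S$ by at most $Z$ in total so that all of them are solvent after the compression $C$.*

*Proof.* Let $P_i=\sum_jp_{ij}$. Consider the map on $\prod_i[0,P_i]$ that sends $Q$ to the vector with entries $P_i$ for $i\in S$ and $\min\{P_i,E_i^{\rm def}(\pi(Q))\}$ for $i\notin S$. It is monotone, so it has a fixed point $Q$.

Put $q=\pi(Q)$ and $\Delta=p-q\ge0$. Then $\Delta_{ij}=0$ for $i\in S$. For $i\notin S$,
$$\sum_j\Delta_{ij}=\max\{0,\,P_i-E_i^{\rm def}(q)\}\le z_i+\sum_j\Delta_{ji}.$$
Summing over $i\notin S$ cancels the arcs inside $N\setminus S$ and gives
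$$\sum_{i\notin S,\ j\in S}\Delta_{ij}\le\sum_{i\notin S}z_i.$$

Raise each $e_j$ with $j\in S$ by $z_j+\sum_i\Delta_{ij}$, which costs at most $Z$. Now every bank in $S$ is solvent under $q$. Every other bank has $Q_i\le\min\{X_i,E_i^{\rm def}(q)\}\le\Phi_i(Q)$. Thus $Q\le\Phi(Q)$, and the maximal clearing vector dominates $q$. ∎

**Proposition 1 (⋆).** *Optimal Compression and $b$-Optimal Compression belong to $\exists\mathbb R$. For markets of bounded rank they belong to NP.*

### 3.2 Bilateral compression in plain markets

Two banks form a *reciprocal pair* if each owes the other.

**Theorem 2.** *In a plain market with $q$ reciprocal pairs, a bilateral compression with the fewest defaults can be found in time $(2n)^q\,\mathrm{poly}(|M|)$.*

*Proof.* Assume $q\ge1$. We remove the products of variables by fixing signs, as Angeris et al. [2021] do for physical design problems.

Let $r_v$ be the rate of bank $v$. Guess an order $(i,j)$ for each reciprocal pair such that $r_i\ge r_j$, and substitute $g_{ij}=C_{ij}(r_i-r_j)$. The absence of deficits becomes a linear system in $r\in[0,1]^N$ and $g\in\mathbb R^q$:
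$$
\begin{aligned}
&0\le g_{ij}\le\min\{L_{ij},L_{ji}\}\,(r_i-r_j)&&\text{for each ordered pair }(i,j),\\
&r_v\sum_uL_{vu}-\sum_ur_uL_{uv}-\sum_{(v,j)}g_{vj}+\sum_{(i,v)}g_{iv}\le e_v&&\text{for each bank }v.
\end{aligned}
$$
Conversely, a solution gives a plan without deficits. Take $S=\{v:r_v=1\}$ and $C_{ij}=C_{ji}=g_{ij}/(r_i-r_j)$, with value 0 if $r_i=r_j$.

For fixed $g$, each constraint on $r$ bounds a nonnegative multiple of one rate by a nondecreasing function of $r$. So the solutions are closed under coordinatewise maximum, and maximizing $\sum_vr_v$ finds the greatest one.

Let $G_v\subseteq\mathbb R^q$ be the polytope of those $g$ that admit a solution with $r_v=1$. The greatest solution for $g$ has $r_v=1$ for every $v$ with $g\in G_v$.

We finish with a standard use of Helly's theorem. Let $S^*$ be the solvent set of an optimal bilateral compression. If it is empty, then $C=0$ is optimal. Otherwise, for the correct guess, the polytope $\bigcap_{v\in S^*}G_v$ has a lexicographically least point $g^*$.

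The convex sets $G_v$ with $v\in S^*$ and $\{g:g<_{\rm lex}g^*\}$ have no common point. So some $q+1$ or fewer of them have none, and the last set is among these. Hence $g^*$ is the least point of an intersection of at most $q$ sets $G_v$.

We try all guesses and all nonempty sets of at most $q$ banks. For each, we compute the least point and its greatest solution by linear programming. By Lemma 1, the best of these candidates and $C=0$ is optimal. ∎

### 3.3 Bounded rank or treewidth

We now allow priorities and default costs. Let $\kappa=\min\{\rho,\tau\}$. We assume that the market has a cycle, so $\kappa\ge1$.

**Theorem 3.** *Given a rational $\eta\in(0,\Lambda]$, one can find a rational compression $C$ with $d(C,e+\eta\mathbf 1)\le\mathrm{opt}(e)$ in time $(n\Lambda/\eta)^{O(\kappa)}\,\mathrm{poly}(|M|)$.*

*Proof.* Put $K=\lceil6n^4\Lambda/\eta\rceil$ and $\delta=\Lambda/K$. Call a plan *discrete* if its compression values are multiples of $\delta$ and its rates are multiples of $1/K$.

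Take a plan without deficits that has $|S|=n-\mathrm{opt}(e)$. Decompose its compression into at most $n^2$ weighted cycles. Round each weight down to a multiple of $\delta$, and each rate down to a multiple of $1/K$.

The compression changes by at most $n^3\delta$ in total, so the payments change by at most $n^3\delta+n^2\delta$ in total. Each payment affects two deficits. We obtain a discrete plan with the same $S$ and total deficit at most $4n^3\delta\le\eta$.

If $\kappa=\rho$, enumerate the at most $(K+1)^\rho$ compressions whose values are multiples of $\delta$. Return one that minimizes $d(C,e+\eta\mathbf 1)$. Lemma 1 gives the guarantee. If $\kappa=\tau$, apply Lemma 1 to the plan from the following claim.

**Claim 1 (⋆).** *A discrete plan with $|S|\ge n-\mathrm{opt}(e)$ and total deficit at most $6n^4\delta$ can be found in time $(nK)^{O(\tau)}\,\mathrm{poly}(|M|)$.* ∎

After a perturbation, the extra endowment is no longer needed.

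**Theorem 4.** *In time $(n\Lambda/(\sigma\theta))^{O(\kappa)}\,\mathrm{poly}(|M|)$ one can find a rational compression that is exactly optimal for the perturbed market with probability at least $1-\theta$.*

*Proof.* Let $D$ be the least power of two with $D\ge3n^2/\theta$. Put $\eta=\sigma/D$ and $g_i=\lfloor D\xi_i\rfloor$. The perturbed endowments $e'$ satisfy $e+\eta g\le e'\le e+\eta(g+\mathbf 1)$.

For an integer vector $h$ with positive part $h^+$, let $F(h)=\mathrm{opt}(e+\eta h^+)$. Apply Theorem 3 to the endowments $e+\eta(g-\mathbf 1)^+$. If $g\ge\mathbf 1$, the resulting compression satisfies
$$F(g+\mathbf 1)\le\mathrm{opt}(e')\le d(C,e')\le F(g-\mathbf 1).$$

The function $F$ is nonincreasing, with values in $\{0,\dots,n\}$. The distributions of $g-\mathbf 1$ and $g+\mathbf 1$ have total variation distance at most $2n/D$. Therefore
$$\Pr[F(g-\mathbf 1)\ne F(g+\mathbf 1)]\le\mathbb E[F(g-\mathbf 1)-F(g+\mathbf 1)]\le2n^2/D.$$
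Some $g_i$ is zero with probability at most $n/D$. So the algorithm fails with probability at most $3n^2/D\le\theta$. ∎

## 4 Computational Intractability of Compressing a Single Cycle

We now show that Theorem 4 has no worst-case counterpart unless $\mathsf P=\mathsf{NP}$, even when the rank and the treewidth are both bounded.

**Theorem 5.** *Optimal Compression and $b$-Optimal Compression are NP-complete for markets with exactly one cycle, in each of the following settings:*

- *(a) the market is plain and the cycle has any fixed length at least three;*
- *(b) the cycle has length two, there are no default costs, and each bank has at most two priority groups;*
- *(c) the cycle has length two, clearing is proportional, $\alpha=\mathbf 1$ and $\beta\in\{0,1\}^N$.*

*Hardness holds with all positive liabilities in $\{1,4\}$, all endowments in $\{0,1\}$, maximum degree 4, and treewidth bounded by an absolute constant. Under the same restrictions, for every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish $\mathrm{opt}(e)\le n^\varepsilon$ from $\mathrm{opt}(e)\ge n-n^\varepsilon$.*

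The idea is to let the acyclic part of the market read many binary choices from the digits of one number. The obstacle is that a plain acyclic network computes only nondecreasing concave functions of its inputs, whereas digits oscillate. The parabola (2) removes this obstacle, because the tent map becomes monotone and concave in the coordinates $(z^2,(1-z)^2)$.

*Proof.* Membership in NP follows from Proposition 1. We reduce from Partition [Karp 1972]: given positive integers $a_1,\dots,a_m$ with even sum $2B$, decide whether some subset has sum $B$.

**Wires.** A *wire* is a unit liability whose creditor is not yet fixed. Let $f$ be a function of the compression. A wire *carries* $f$ if its payment is $2^{-\nu}(f+o)$ for a known integer $\nu\ge0$ and a known offset $o\in\frac14\mathbb Z$. To *discard* a wire is to lead it to a new sink. We have four operations.

1. *Doubling and shifting.* A wire that carries $f$ also carries $2f$, and $f+c$ for any $c\in\frac14\mathbb Z$.

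2. *Copying.* Lead the wire to a new bank with two outgoing wires. Both carry $f$, with exponent $\nu+1$.

3. *Adding.* Copy each of two wires at least once, discarding the spare copies, until their exponents agree. Lead both to a new bank with two outgoing wires, and discard one of these. The other carries the sum.

4. *Comparing.* Let $c\in\frac14\mathbb Z$ lie strictly between two values of $f$. Then $1-2^{-\nu}(c+o)$ lies in $(0,1)$ and has a binary expansion $0.b_1\cdots b_{\nu+2}$. This amount is delivered by a path of banks with endowments $b_{\nu+2},\dots,b_1$, each owing one unit to its successor and one to a new sink. Lead the path and the wire to a new bank $v$. Its income is
$$1+2^{-\nu}(f-c)\in[0,2].$$
   - If $v$ has one outgoing wire, it carries $\min\{f,c\}$. It is paid in full exactly when $f\ge c$.
   - In setting (b), we may give $v$ a senior and a junior wire and discard the senior one. The junior wire carries $\max\{f-c,0\}$.
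   - In setting (c), we may give $v$ one wire and set $\beta_v=0$. The wire carries the indicator $[f\ge c]$.

Multiplication by a positive integer $a$ takes $O(\log 2a)$ operations and $O(1)$ wires, by doubling and adding. Each operation raises the largest exponent by at most two. Hence polynomially many operations need only polynomially many banks.

**Claim 2.** *In each setting, starting from one cycle, we can produce wires carrying functions $U_i,V_i$ for $i=1,\dots,m$ in turn. We hold $O(1)$ wires at any time and use $O(\log2B)$ operations for each $i$. The functions satisfy the following.*

- *(R1) For every compression, $U_i,V_i\ge0$ and $U_i+V_i+\min\{U_i,V_i\}\le1$.*
- *(R2) For every $I\subseteq[m]$, some compression has $U_i\ge1-\frac1{4B}$ for all $i\in I$ and $V_i\ge1-\frac1{4B}$ for all $i\notin I$.*

*Proof.* Let $T(z)=2\min\{z,1-z\}$ and $s=\lceil\log_2 8B\rceil$. For $z_1\in[0,1]$, put $z_{i+1}=T^s(z_i)$.

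The map $T^s$ sends each of the intervals $[0,2^{-s}]$ and $[1-2^{-s},1]$ affinely onto $[0,1]$. So for every $I$ there is an interval of length $2^{-sm}$ of values $z_1$ on which
$$z_i\ge1-2^{-s}\quad(i\in I),\qquad z_i\le2^{-s}\quad(i\notin I).\tag{3}$$

*Setting (a).* Use the triangle of Example 1. To lengthen it, subdivide the arc $(c_3,c_1)$. Equations (1) then hold with rate $r_3$ at the new banks, so (2) is unchanged.

Lead the outside liability of $c_2$ to a sink, and that of $c_3$ to a new bank with one outgoing wire. We now have wires carrying $(1-t)^2$ and $t^2$. With $z_1=2t\in[0,1]$ we obtain
$$z_1^2=4t^2,\qquad(1-z_1)^2=2\big(t^2+(1-t)^2\big)-1.$$
For $z\in[0,1]$ we have the identities
$$
\begin{aligned}
T(z)^2&=4\big(\min\{z^2,\tfrac14\}+\min\{(1-z)^2,\tfrac14\}\big)-1,\\
(1-T(z))^2&=2\big(z^2+(1-z)^2\big)-1.
\end{aligned}
$$
Iterating them gives $U_i=z_i^2$ and $V_i=(1-z_i)^2$.

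For $z\le\frac12$ we have $2z^2+(1-z)^2=1-z(2-3z)\le1$, which gives (R1) by symmetry. Property (R2) follows from (3), since $(1-2^{-s})^2\ge1-2^{1-s}\ge1-\frac1{4B}$.

*The cycle for settings (b) and (c).* Two banks owe each other 1, and each has one outgoing wire. The first has endowment 1. If $x\in[0,1]$ remains on the cycle, then (1) holds with rates $1-t$ and $t$, where $t=x/(1+2x)$. We obtain wires carrying $z_1=3t\in[0,1]$ and $1-z_1=3(1-t)-2$.

*Setting (b).* From $z$ and $1-z$, compute
$$U=2\max\{z-\tfrac12,0\},\qquad V=2\max\{(1-z)-\tfrac12,0\},$$
and then
$$T(z)=2\big(\min\{z,\tfrac12\}+\min\{1-z,\tfrac12\}\big)-1,\qquad1-T(z)=U+V.$$
Let $U_i,V_i$ be the values of $U,V$ at $z_i$. Both lie in $[0,1]$ and one is zero, so (R1) holds. Property (R2) follows from (3).

*Setting (c).* Start with $(f_1,g_1)=(z_1,1-z_1)$, and set
$$U_i=[f_i\ge\tfrac34],\quad V_i=[g_i\ge\tfrac34],\quad f_{i+1}=4f_i+3V_i-3,\quad g_{i+1}=4g_i+3U_i-3.$$
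If $f_i+g_i\le1$, then at most one of $U_i,V_i$ is 1, and so $f_{i+1}+g_{i+1}\le1$. This gives (R1) by induction.

A pair $(z,1-z)$ is sent to $(z',1-z')$, where $z'=4z$ for $z\in[0,\frac14]$ and $z'=4z-3$ for $z\in[\frac34,1]$. Both branches are onto $[0,1]$. So (R2) holds on an interval of length $4^{-m}$ of values $z_1$. ◁

**The reduction.** While producing the pairs, accumulate the sums $\sum_ia_iU_i$ and $\sum_ia_iV_i$. Compare each sum with $B-\frac14$, using the first form of operation 4. This is allowed: by (R1) and (R2), each sum takes a value at most $\frac12$ and a value at least $2B-\frac12$.

Lead the two resulting wires to a bank $b$ that owes one unit to each of two sinks. Discard all other wires. Then $b$ is solvent exactly when
$$\sum_ia_iU_i\ge B-\tfrac14\quad\text{and}\quad\sum_ia_iV_i\ge B-\tfrac14.\tag{4}$$

If $I$ solves the Partition instance, then (R2) gives (4).

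Conversely, suppose (4) holds. Adding the two inequalities and using (R1) gives $\sum_ia_i\min\{U_i,V_i\}\le\frac12$. For $I=\{i:U_i\ge V_i\}$ we get
$$\sum_{i\in I}a_i\ \ge\ \sum_ia_iU_i-\sum_{i\notin I}a_i\min\{U_i,V_i\}\ \ge\ B-\tfrac34.$$
The same bound holds for the complement of $I$. Both sums are integers, so both equal $B$.

**Gap and structure.** Let $n_0$ be the number of banks so far. Attach a chain of length $n_0^{\lceil1/\varepsilon\rceil}$ to one liability of $b$. If $b$ is solvent, at most $n_0\le n^\varepsilon$ banks default. Otherwise at least $n-n_0$ do.

Every bank has at most two debtors and two creditors. List the banks in order of creation, beginning along the cycle. At any point, only $O(1)$ listed banks have a neighbour that is not yet listed. So the pathwidth, and hence the treewidth, is bounded by a constant. ∎

**Remark.** Both problems remain NP-hard in settings (a)–(c) for integer compressions, with numbers written in binary. Since $|dz_1/dx|\le3$, a yes-instance has an interval of length $2^{-sm}/3$ of good compression values. After all liabilities and endowments are multiplied by $3\cdot2^{sm}$, this interval contains an integer.

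## 5 Computational Intractability with Many Cycles

### 5.1 Sources and testers

A *source* is a plain market in which some liabilities, the *outlets*, have no creditor yet. We require that the vector $y$ of outlet payments has the same sum $Y>0$ for every compression. This constant sum lets a monotone network test inequalities with coefficients of either sign.

Let $\varphi_1,\dots,\varphi_J$ be rational affine functions of $y$. Replace each constant term $c$ by $c\sum_oy_o/Y$, where $o$ ranges over the outlets. Write the result as $\varphi_j(y)=\sum_oc_{jo}y_o$, and let $R$ be the least positive integer bounding all $|c_{jo}|$.

**Lemma 2.** *In polynomial time one can attach to a source an acyclic plain network containing $J$ banks, called testers, such that tester $j$ has a single liability of size $\frac Y{2J}$ and has income $\frac Y{2J}+\frac{\varphi_j(y)}{2RJ}$.*

*Proof.* Put $w_{jo}=(R+c_{jo})/(2RJ)\in[0,1/J]$. Lead outlet $o$ to a new bank, its *distributor*. This bank owes $Yw_{jo}$ to tester $j$ and $Y(1-\sum_jw_{jo})$ to a new sink. Since $y_o\le Y$, it pays $w_{jo}y_o$ to tester $j$. Summing over $o$ gives the stated income. ∎

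We also need to vary several liabilities independently. Let $a_1,\dots,a_m$ be arcs of a core $H$ that lie outside some spanning forest. Choose one cycle through each arc of $H$, and let $W$ be $m$ times the sum of these cycles. Then $W$ is an integer circulation whose entries are at least $m$ and polynomially bounded.

**Observation 2.** *Give $H$ the liabilities $2W$. The possible remaining liabilities are the circulations $x$ with $0\le x\le2W$. For every $\omega\in[0,1]^m$, one of them has $x_{a_i}=W_{a_i}+\omega_i$ for all $i$.*

Indeed, add to $W$ the fundamental circulations of the arcs $a_i$, with coefficients $\omega_i$. This changes each entry by at most $m$.

### 5.2 Hardness that survives perturbation

We first show that every core of large rank is the core of a source with many independent outputs.

**Lemma 3 (⋆).** *In a core of rank at least $9m^4$, one can find in polynomial time a vertex set $A$ and distinct vertices $h_1,\dots,h_m\notin A$ such that exactly one arc $a_i$ leads from $A$ to $h_i$, and $a_1,\dots,a_m$ lie outside some spanning forest.*

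**Lemma 4.** *Let $H$ be a core with $A,h_1,\dots,h_m$ as in the conclusion of Lemma 3, and let $\varepsilon>0$. There is a source with core $H$ and affine functions $u_1,\dots,u_m$ of $y$ such that, for every $\omega\in[0,1]^m$, some compression has $|u_i-\omega_i|\le\varepsilon$ for all $i$. All its data are integers bounded by a polynomial in $1/\varepsilon$ and the size of $H$.*

*Proof.* Use the liabilities $2W$, and let $\Omega$ be their total. Give every bank an outlet of size $\Gamma=\lceil2\Omega^2/\varepsilon\rceil$. Give the banks in $A$ endowment $\Gamma$.

Since $x$ is a circulation, the monotone map $r_v\mapsto(e_v+\sum_wr_wx_{wv})/(\Gamma+X_v)$ preserves the unit cube. A fixed point solves (1). By Observation 1,
$$y_v=\Gamma r_v=e_v+\sum_w(r_w-r_v)x_{wv},$$
and these payments sum to $\Gamma|A|$.

This equation shows that $r_v$ is within $\Omega/\Gamma$ of 1 for $v\in A$, and within $\Omega/\Gamma$ of 0 otherwise. Substituting these estimates at $v=h_i$ gives $|y_{h_i}-x_{a_i}|\le2\Omega^2/\Gamma\le\varepsilon$. Take $u_i=y_{h_i}-W_{a_i}$ and apply Observation 2. ∎

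**Theorem 6.** *Let $\mathcal H$ be any class of cores of constructibly unbounded rank. For plain markets with core in $\mathcal H$, it is NP-hard to distinguish*
$$\mathrm{opt}(e)\le k\qquad\text{from}\qquad\mathrm{opt}(e+\eta\mathbf 1)>k,$$
*even if $\Lambda/\eta$ is polynomially bounded in $n$. Hence these markets admit no smoothed polynomial-time algorithm unless $\mathsf{NP}=\mathsf{RP}$.*

*For plain markets whose cycles are disjoint and of length two, the same distinction cannot be made in time $f(\rho+\tau)\,|M|^{o(\rho+\tau)}$ for any computable $f$, unless the Exponential Time Hypothesis (ETH) fails.*

*Proof.* We reduce from Clique. Let $G$ be a graph on $[D]$ with at least one edge, and let $m$ be the desired clique size, where $2\le m\le D$. Put $\gamma=1/(8D)$. Generate a member of $\mathcal H$ of rank at least $9m^4$, and take the source of Lemma 4 with $\varepsilon=\gamma/(2D^2)$.

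We use $h=m+\binom m2$ affine *forms*, each with a set of integer *targets*:

- for $i\in[m]$, the form $Du_i$ has the targets $v\in[D]$;
- for $i<i'$, the form $D^2u_i+Du_{i'}$ has the targets $Dv+v'$, where $v$ and $v'$ are adjacent in $G$.

Let $s$ be the number of pairs $(\psi,c)$ consisting of a form and one of its targets. For each pair, create testers for $\gamma+\psi-c$ and $\gamma-\psi+c$, each paying its own sink. At least one of the two is always solvent, and both are solvent if $|\psi-c|\le\gamma$.

Let $n_0$ be the number of banks so far. Attach a chain of length $K=n_0+1$ to each tester, and set
$$k=(s-h)K+n_0,\qquad\eta=\frac{\gamma}{4RJn}.$$
The ratio $\Lambda/\eta$ is polynomially bounded.

**A clique exists.** Let it be $v_1,\dots,v_m$. Choose a compression with $|u_i-v_i/D|\le\varepsilon$ for all $i$. Every form is then within $\gamma$ of one of its targets. So at most $s-h$ chains default, and $\mathrm{opt}(e)\le k$.

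**No clique exists.** Fix any compression, and call a pair *close* if $|\psi-c|<2\gamma$. Each form has at most one close target.

Suppose every form has one, and let $v_i$ be the close target of $Du_i$. For $i<i'$, the close target $Dv+v'$ differs from $Dv_i+v_{i'}$ by less than $2\gamma(D+2)<1$. Hence $(v,v')=(v_i,v_{i'})$, and the $v_i$ form a clique, a contradiction.

So at least $s-h+1$ pairs are not close. Each has a tester whose function is at most $-\gamma$. Every bank $w$ in the chain of this tester is short by at least $\gamma/(2RJ)>n\eta$.

Suppose $w$ were solvent with endowments $e+\eta\mathbf 1$. The market is plain, so that clearing vector would give a plan for $e$ with $S=\{w\}$ and total deficit at most $n\eta$. By Lemma 1, giving $n\eta$ to $w$ alone would save it. This is impossible, because $w$ lies on no cycle and its endowment does not affect what it receives. Thus $\mathrm{opt}(e+\eta\mathbf 1)\ge(s-h+1)K>k$.

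**Consequences.** Given a smoothed polynomial-time algorithm, run it with $\sigma=\eta$ and $\theta=\frac12$. Accept if its output satisfies $d(C,e+\eta\mathbf 1)\le k$. By monotonicity in the endowments, this accepts yes-instances with probability at least $\frac12$. It never accepts no-instances.

For the last statement, let $H$ consist of $m$ disjoint cycles of length two, and let $A$ contain one vertex of each. Lemma 4 applies directly, and $\rho=m$. Deleting the $2m$ distributors leaves an undirected forest, so $\tau\le2m+1$. Under ETH, Clique has no algorithm with running time $f(m)D^{o(m)}$ [Chen et al. 2006]. ∎

In particular, under ETH the exponents in Theorems 2 and 3 are optimal up to constant factors.

### 5.3 Completeness for the existential theory of the reals

Call a source *quadratic of order $m$* if there are known rational affine functions $u_i,\tilde u_i$ of $y$, for $i\in[m]$, with two properties:

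- every compression satisfies $\tilde u_i=u_i^2$;
- the vector $(u_1,\dots,u_m)$ attains every point of $[0,1]^m$.

Disjoint copies of the triangle in Example 1 form such a source. In each copy, (2) gives $u=2t=y_2+2y_3$ and $u^2=4y_3$. After a few subdivisions, any core of sufficient rank works as well.

**Lemma 5 (⋆).** *Given a core $H$ of rank at least $m$, one can construct in polynomial time a quadratic source of order $m$ whose core is $H$ with $m$ arcs subdivided four times each.*

**Theorem 7.** *Optimal Compression and $b$-Optimal Compression are $\exists\mathbb R$-complete. This holds for plain markets under each of the following restrictions:*

- *(a) the cycles are vertex-disjoint triangles;*
- *(b) the core lies in a given class of constructibly unbounded rank that is closed under subdividing arcs;*
- *(c) all cycles pass through one arc.*

*Proof.* Membership is Proposition 1. We reduce from ETR-INV, which is $\exists\mathbb R$-complete [Abrahamsen et al. 2022]. It asks whether a system of equations of the forms $\zeta=1$, $\zeta+\zeta'=\zeta''$ and $\zeta\zeta'=1$ has a solution with all variables in $[\frac12,2]$.

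For each product, add a variable equal to $\zeta+\zeta'$ and use
$$2\zeta\zeta'=(\zeta+\zeta')^2-\zeta^2-\zeta'^2.\tag{5}$$
There are now $m$ variables, all confined to $[0,4]$. Every constraint is affine in the variables and their squares.

Take a quadratic source of order $m$, and represent the $i$-th variable by $4u_i$. Write each equation as two inequalities, and include the range constraints. We get affine functions $\varphi_j$ such that the system is solvable exactly when some compression makes all $\varphi_j(y)$ nonnegative.

Attach the testers of Lemma 2. Let them all pay a bank $b$ that owes $Y/2$ to a sink. Then $b$ is solvent exactly when all $\varphi_j(y)\ge0$. For Optimal Compression, let $k$ be the current number of banks and attach a chain of length $k+1$ to $b$.

Triangles give (a), and Lemma 5 gives (b). For (c), apply Lemma 5 to the digraph with the arcs $(v,w_i)$ and $(w_i,v')$ for $i\in[m]$, and the arc $(v',v)$. ∎

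The construction also gives a universality statement in the spirit of Mnëv [1988].

**Corollary 1.** *Let $\mathcal S$ be a nonempty compact set defined by finitely many non-strict polynomial inequalities with rational coefficients. There is a plain market, whose cycles are disjoint triangles, whose set of optimal compressions is homeomorphic to $\mathcal S$.*

*Proof.* Add a variable for each intermediate result in evaluating the polynomials, and remove products using (5). The new solution set is the graph of a polynomial map on $\mathcal S$, so it is homeomorphic to $\mathcal S$.

Represent the $m$ variables as $D(2u_i-1)$, with $D$ so large that all solutions have $0<u_i<1$. For $m$ triangles, $C\mapsto u$ is a homeomorphism onto $[0,1]^m$. Attach testers and the bank $b$ as above, with a chain of length $6m+1$. At every solution, exactly the $3m$ triangle banks and the $3m$ distributors default. At every other compression, the whole chain defaults. ∎

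*Proof of Theorem 1.* In case (a), every compression is bilateral, and there are at most $\rho$ reciprocal pairs. So Theorem 2 applies.

In case (b), heredity puts a single cycle of length at least three in $\mathcal H$. Apply Theorem 5(a), Proposition 1 and Theorem 4. Case (c) follows from Theorems 6 and 7.

With priorities or default costs, Theorem 5(b) or 5(c) covers a cycle of length two, while Proposition 1 and Theorem 4 hold in the general model. ∎

## 6 Summary and Future Directions

We have classified the complexity of minimizing defaults according to the core of the market. One triangle makes the exact problem NP-complete, and unboundedly many make it $\exists\mathbb R$-complete. For bounded rank the hardness depends on very small margins, and it disappears under a small perturbation. For constructibly unbounded rank it persists, whatever the shape of the core.

Some questions remain. Which hereditary classes that are not closed under subdivision give an $\exists\mathbb R$-complete problem? Is the exact problem in NP for bounded treewidth and unbounded rank? Finally, Theorem 5(c) uses bank-specific default costs. Is one cycle of length two still hard when all banks share the same parameters $\alpha,\beta\in(0,1)$?

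## A Omitted Proofs from Section 3

### A.1 Proof of Proposition 1

By Lemma 1, the answer is yes exactly when there is a plan without deficits that has $|S|\ge n-k$, or $b\in S$, respectively. This is an existential sentence of polynomial size in the compression values, the rates, and indicator variables for $S$. So both problems are in $\exists\mathbb R$.

Now let $\rho$ be bounded, and write $C$ as a linear function of $\omega\in\mathbb R^\rho$. The certificate specifies $S$ and, for each bank outside $S$ that has creditors, the position of the free entry in its rate vector.

For fixed $\omega$, the absence of deficits and the bounds $0\le\lambda\le\mathbf 1$ on the free entries form a linear system $A(\omega)\lambda\le c(\omega)$. Its coefficients are affine in $\omega$. The solution set is bounded, so if it is nonempty it has a vertex. The certificate also names a set $J$ of rows that form a nonsingular square system defining this vertex.

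Put $\Delta=\det A_J$. By Cramer's rule, it remains to decide whether some $\omega$ satisfies
$$0\le C(\omega)\le L,\qquad\Delta\ne0,\qquad\Delta\cdot\big(A\,\mathrm{adj}(A_J)\,c_J-\Delta c\big)\le0.$$
These polynomials have $\rho$ variables and degree $O(n)$, and can be computed in polynomial time by interpolation. Existential sentences over the reals with a bounded number of variables and polynomially bounded degree are decidable in polynomial time [Renegar 1992]. ∎

### A.2 Proof of Claim 1

Let $Z=4n^3\delta$. Put $(\tilde\alpha_i,\tilde\beta_i)=(1,1)$ for $i\in S$, and $(\tilde\alpha_i,\tilde\beta_i)=(\alpha_i,\beta_i)$ otherwise. We maximize $|S|$ over the discrete plans that satisfy
$$\sum_j\lfloor p_{ij}/\delta\rfloor-\sum_j\lceil\tilde\beta_ip_{ji}/\delta\rceil\le(\tilde\alpha_ie_i+Z)/\delta\qquad(i\in N).\tag{6}$$
The rounded plan from the proof of Theorem 3 satisfies (6), so the maximum is at least $n-\mathrm{opt}(e)$. Any plan satisfying (6) has total deficit at most $n(Z+2n\delta)\le6n^4\delta$.

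The *state* of a bank consists of its rate vector and whether it belongs to $S$. Each bank has $O(nK)$ states, and each arc has at most $K+1$ compression values. Each bank has two constraints: flow conservation, in units of $\delta$, and (6). Each constraint involves a sum over the incident arcs. The summands are integers of absolute value at most $K$, determined by the value of the arc and the states of its ends.

Compute a tree decomposition of width $\tau$ in time $n^{O(\tau)}$ [Arnborg et al. 1987]. Make it nice, with an empty root bag and with each arc introduced once.

The table of a node is indexed by a state and two partial sums for each bank in its bag, where the sums range over the arcs introduced so far. An entry stores the largest number of forgotten banks in $S$, over all partial choices that agree with the index and satisfy the constraints of the forgotten banks. The tables are filled as follows.

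- Introducing a bank tries all its states, with zero sums.
- Introducing an arc tries all its values and updates the sums at both ends.
- Forgetting a bank checks its two constraints and counts it if it is in $S$.
- A join combines entries with equal states, adding the sums and the counts.

Each table has $(nK)^{O(\tau)}$ entries, which gives the running time. The plan is recovered by backtracking. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Lemma 3

Every component of a core is strongly connected. Suppose first that some vertex $v$ has at least $m$ outgoing arcs. A spanning tree of its component directed towards $v$ avoids all of them, so we can take $A=\{v\}$. From now on, assume that all out-degrees are less than $m$.

Put $s=3m^2$. We find $s$ arcs with distinct heads that lie outside some spanning forest. Any spanning forest misses at least $s^2$ arcs. If these have at least $s$ distinct heads, we have the desired arcs.

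Otherwise some vertex $v$ has $s$ in-neighbours $w_1,\dots,w_s$. Take a spanning tree of its component directed away from $v$. For each $i$, replace the tree arc entering $w_i$ by the arc $(w_i,v)$. This makes the root the parent of $w_i$, so the result is still an undirected spanning tree. The $s$ removed arcs have distinct heads and lie outside it.

Say that two of the $s$ arcs *conflict* if the head of one is the tail of the other, or is an out-neighbour of that tail. The heads are distinct, so there are at most $ms$ conflicts. The conflict graph thus has average degree at most $2m$. The minimum-degree greedy algorithm finds at least $s/(2m+1)\ge m$ arcs without conflicts. Take $m$ of them, let $A$ be their set of tails, and let $h_1,\dots,h_m$ be their heads. ∎

### B.2 Proof of Lemma 5

Mark $m$ arcs outside a spanning forest of $H$, and give $H$ the liabilities $2W$ of Observation 2. Replace each marked arc $a=(v,v')$ by a path $v,v_1,v_2,v_3,v_4,v'$ with liabilities
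$$2W_a,\quad2W_a,\quad2W_a,\quad2W_a+1,\quad2W_a+1.$$
The banks $v_1,\dots,v_4$ have endowments $\frac34,0,1,1$, and each has an outlet of size 1. Each original vertex $v$ owes $2m$ to a sink. Its endowment is $m-\frac34\mu_v\ge0$, where $\mu_v$ is the number of marked arcs entering $v$.

Compressions still correspond to circulations $0\le x\le2W$ on $H$. The liabilities left on the path are $x_a,x_a,x_a,x_a+1,x_a+1$. Put $s=1/(x_a+1)\in(0,1]$. Give every original vertex the rate $\frac12$, and give the four new banks the rates
$$r_1=\frac{2+s}4,\qquad r_2=\frac{2-s-s^2}4,\qquad r_3=\frac{2-s+s^2}4,\qquad r_4=\frac{2+s}4.$$
These lie in $[0,1]$. After multiplication by $s$, equations (1) for the new banks read
$$
\begin{aligned}
r_1&=\tfrac34s+\tfrac12(1-s),&r_2&=(1-s)r_1,\\
(1+s)r_3&=s+(1-s)r_2,\qquad&(1+s)r_4&=s+r_3.
\end{aligned}
$$
All four hold by expansion.

Bank $v_4$ pays $r_4(x_a+1)=\frac12x_a+\frac34$ to $v'$. Since $x$ is a circulation, an original vertex $v$ has income $m+\frac12\sum_wx_{vw}$, where the sum is over the arcs of $H$. This is half its remaining liabilities, so (1) holds at $v$ too.

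By Observation 1, the outlets of the path pay $y_j=r_j$. These payments sum to 2, so we have a source. Moreover,
$$s=4y_1-2,\qquad s^2=2(y_3-y_2).$$
Let $u=(W_a+1)\big((W_a+2)s-1\big)$. Both $u$ and $u^2$ are affine in $s$ and $s^2$, and hence in $y$. As $x_a$ ranges over $[W_a,W_a+1]$, the value $u$ ranges over $[0,1]$. By Observation 2, the $m$ marked arcs can be varied independently. ∎
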